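# THE SHARP ERROR EXPONENT OF ITERATIVELY REWEIGHTED LEAST SQUARES FOR UNCONSTRAINED SMOOTHED $\ell_q$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Xu, and Yin proved an $O(\sqrt\lambda)$ error bound for the low-rank limits of their reweighted least squares algorithm, where $\lambda$ is the regularization parameter. We show that for $0<q<1$ the sharp order is $\lambda^{1/(2-q)}$. The upper bound holds under their hypotheses, for vectors and for matrices. For matrices it is typically attained. Assume noiseless data and an $m\times n$ matrix, $m\ge n$, of known rank $K$. Take almost any operator with between $K(m+n-K)$ and $mn-n(n+1)/2$ measurements, any smoothing-rule constant outside a countable set, and almost any initial point from which the constrained ($\lambda=0$) iteration succeeds. Then that iteration is not superlinear, and for small $\lambda$ no iterate comes within $c\lambda^{1/(2-q)}$ of the true matrix, although the model has a local minimizer at distance $O(\lambda)$. A floor on the smoothing parameter restores the order $\lambda$. Constants depend on the problem instance.

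**Key words.** iteratively reweighted least squares, $\ell_q$ minimization, low-rank matrix recovery, matrix completion, lower bounds

**AMS subject classifications.** 65K10, 90C26, 90C30

## 1. Introduction

A common way to recover a low-rank matrix $X^o\in\mathbb R^{m\times n}$ from linear measurements $\mathbf b=\mathcal A(X^o)\in\mathbb R^p$ is to minimize

$$\mathcal L(X,\epsilon)=\operatorname{tr}\big((X^\top X+\epsilon^2I)^{q/2}\big)+\frac1{2\lambda}\|\mathcal A(X)-\mathbf b\|^2\tag{1.1}$$

by iteratively reweighted least squares (IRLS) while decreasing $\epsilon$. For sparse vectors and equality constraints this strategy was studied in [2, 3], and [3] proved local convergence of order $2-q$. The matrix versions in [4, 10] multiply the unknown by a weight on one side.

Lai, Xu, and Yin [9] treated the unconstrained problem (1.1). Under a restricted isometry assumption, they showed that if $\epsilon$ tends to zero, then the iterates have a low-rank limit point $X^*$ with

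$$\|X^*-X^o\|_F\le C\sqrt\lambda\tag{1.2}$$

[9, Theorems 2.2 and 3.6]. They also described superlinear local behavior for vectors [9, Theorem 2.9 and Remark 2.4] and left its extension to matrices to the reader.

More is known about minimizers than about the output of the algorithm. For vectors, Hu et al. [5] obtained an error of order $\lambda^{1/(2-q)}$ under a restricted eigenvalue condition, at points whose objective value is at most that of the true vector. They obtained the order $\lambda$ at a nearby local minimizer. An IRLS limit need not be a point of either kind.

There is also evidence that one-sided weights are slow. Without smoothing they cannot move the row space; see, e.g., [1]. Krämer [6, Example 3.11] showed that log-det IRLS can reach a nonstationary point if the smoothing decays too quickly. Kümmerle and Sigl [8] proved order $2-q$ for a two-sided weight and reported that one-sided weights do not show it numerically. For the constrained problem with $q=1$, Kümmerle, Masak, and Stöger [7] ruled out a general dimension-free local rate for one-sided weights. They also noted that the matrix extension announced in [9] is unsubstantiated. To our knowledge, the exponent in (1.2) has been neither improved nor shown to be sharp for $q<1$.

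### 1.1. Contributions

We determine that exponent for every $q\in(0,1)$.

Theorem 2.1 replaces $\sqrt\lambda$ by $\lambda^{1/(2-q)}$ under the hypotheses of [9]. It is an a posteriori bound for every iterate, and it allows noise.

The other results assume noiseless data, known rank, and injectivity of $\mathcal A$ on the tangent space at $X^o$. Theorem 3.2 shows that the error has exact order $\lambda^{1/(2-q)}$ whenever the constrained iteration converges to $X^o$ without achieving order $2-q$. Such initial points exist if and only if an explicit linear map is nonzero on $\ker\mathcal A$. By Theorem 4.1, for generic operators in the range stated in the abstract and all but countably many smoothing-rule constants, almost every successful initial point is of this kind. In particular, superlinear convergence does not extend to matrices.

The mechanism is simple. Off the current row space the weight has size $\epsilon^{q-2}$, while the data term has weight $1/\lambda$. So the row space can turn only while $\epsilon^{2-q}\gtrsim\lambda$. Until then its misalignment stays comparable to $\epsilon$, and it is therefore locked in at size $\lambda^{1/(2-q)}$.

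Our constants depend on the operator and the dimensions, and the lower bounds concern a fixed instance as $\lambda\to0$. We do not prove global convergence.

### 1.2. Notation

Throughout, $m\ge n>K\ge1$ and $q,\alpha\in(0,1)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\|X\|_W^2=\langle XW,X\rangle$. We put

$$\mathcal N=\ker\mathcal A,\qquad\mathcal F=\{X:\mathcal A(X)=\mathbf b\},\qquad\ell=\lambda^{1/(2-q)},$$

and $\mathcal P_{\mathcal N}$ is the orthogonal projection onto $\mathcal N$. To a matrix $X$ we attach

$$e=\|X-X^o\|,\qquad\tau=\sigma_{K+1}(X),\qquad r=\|\mathcal A(X)-\mathbf b\|.$$

A subscript $k$ refers to the $k$th iterate, and a superscript $+$ to the result of one step. The positive constants $c,C$ may change from line to line and never depend on $k$ or $\lambda$.

### 1.3. Organization

Section 2 proves the upper bound and section 3 the lower bound. Section 4 shows that the lower bound is typical. Section 5 gives a matrix completion example.

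## 2. An error bound for every iterate

We recall the method of [9, Algorithm 3.1].

**Algorithm 2.1.** Choose a *start* $(X^{(0)},\epsilon_0)\in\mathcal F\times(0,\infty)$. For $k=0,1,\dots$:

1. Set $W^{(k)}=\big((X^{(k)})^\top X^{(k)}+\epsilon_k^2I\big)^{q/2-1}$.
2. Let $X^{(k+1)}$ minimize $Q_k(X)=\frac q2\|X\|_{W^{(k)}}^2+\frac1{2\lambda}\|\mathcal A(X)-\mathbf b\|^2$.
3. Set $\epsilon_{k+1}=\min\{\epsilon_k,\alpha\tau_{k+1}\}$, and stop if this is zero.

A run that stops is regarded as constant afterwards. In the *constrained run*, $\lambda=0$, all iterates are restricted to $\mathcal F$ and $r^2/\lambda$ is read as zero. We also consider the *floored run*, in which $\lambda>0$, $\epsilon_0\ge\ell$, and step 3 becomes

$$\epsilon_{k+1}=\max\{\ell,\min\{\epsilon_k,\alpha\tau_{k+1}\}\}.$$

Runs without the floor are called *plain*. An index $k$ is a *record* if $\epsilon_k<\epsilon_{k-1}$. At a record, $\alpha\tau_k\le\epsilon_k$ for both kinds of run.

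For $\lambda>0$, step 2 is equivalent to

$$q\lambda X^{(k+1)}W^{(k)}+\mathcal A^*\big(\mathcal A(X^{(k+1)})-\mathbf b\big)=0.\tag{2.1}$$

Let $\Psi(X,\epsilon)=\mathcal L(X,\epsilon)-\sum_i\sigma_i(X^o)^q$ and $\Psi_k=\Psi(X^{(k)},\epsilon_k)$. Concavity of $M\mapsto\operatorname{tr}M^{q/2}$ gives $\Psi(X,\epsilon_k)-\Psi_k\le Q_k(X)-Q_k(X^{(k)})$; see [9, Lemmas 3.3 and 3.4]. Since $Q_k$ is a convex quadratic, $\Psi(\cdot,\epsilon_k)\le\Psi_k$ on the segment from $X^{(k)}$ to $X^{(k+1)}$, and

$$\Psi_k-\Psi_{k+1}\ge\tfrac q2\|X^{(k+1)}-X^{(k)}\|_{W^{(k)}}^2.\tag{2.2}$$

**Theorem 2.1.** *Suppose that $\mathcal N$ contains no nonzero matrix of rank at most $2K$. Let $\operatorname{rank}X^o\le K$, $\eta=\|\mathcal A(X^o)-\mathbf b\|$, and $e_0\le\beta\epsilon_0$. For every $\lambda>0$ and $k\ge1$, the plain run satisfies*

$$\|X^{(k)}-X^o\|\le C\big(\lambda^{1/(2-q)}+\eta+\sigma_{K+1}(X^{(k)})\big),$$

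*where $C$ depends only on $\mathcal A,K,q,\alpha,\beta$.*

*Remark 2.1.* The hypothesis on $\mathcal N$ follows from the restricted isometry condition $\delta_{2K}<1$ of [9]. For $\eta=0$, every limit point of rank at most $K$ thus satisfies (1.2) with $\lambda^{1/(2-q)}$ in place of $\sqrt\lambda$.

*Remark 2.2.* The vector algorithm of [9] is a special case. Identify $\mathbf x$ with $\operatorname{Diag}(\mathbf x)$, and let $\mathcal A$ return $A\operatorname{diag}(X)$ together with all off-diagonal entries. The iterates then stay diagonal.

The bound (1.2) comes from $\Psi_k\le\Psi_0$. The next lemma shows that $\Psi_k$ follows $\epsilon_k^q$ down to the scale $\ell^q$.

**Lemma 2.2.** *Let $\lambda\ge0$ and $h\ge\ell$. Suppose that a plain or floored run has $\Psi_{k_0}\le M_0\epsilon_{k_0}^q$ and $e_k\le\kappa(\tau_k+r_k+h)$ for all $k\ge k_0$. Then $\Psi_k\le M(\epsilon_k+h)^q$ for all $k\ge k_0$, where $M$ depends only on $M_0,\kappa,\mathcal A,q,\alpha$.*

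*Proof.* Weyl's inequality gives $-ne^q\le\Psi-r^2/(2\lambda)\le n(e^q+\epsilon^q)$. Also, $r^q\le\theta r^2/\lambda+C_\theta\ell^q$ for every $\theta>0$. Hence

$$\frac{r_k^2}{4\lambda}-C(\tau_k+h)^q\le\Psi_k\le\frac{r_k^2}{\lambda}+C(\tau_k+\epsilon_k+h)^q.\tag{2.3}$$

Since $\Psi_k$ is nonincreasing, only records need attention, and there $\tau_k\le\epsilon_k/\alpha$. This settles the case $\lambda=0$.

Let $\lambda>0$, let $k>k_0$ be a record, and write $\epsilon=\epsilon_{k-1}$ and $W=W^{(k-1)}$. The residual lies in the range of $\mathcal A$, so (2.1) gives $r_k\le C\lambda\|X^{(k)}W\|$. We have $\|X^{(k-1)}W\|\le\sqrt n\,\epsilon^{q-1}$ and $W\preceq\epsilon^{q-2}I$. By (2.2),

$$r_k^2/\lambda\le C\lambda\epsilon^{q-2}\big(\epsilon^q+\Psi_{k-1}-\Psi_k\big).$$

Suppose that $\epsilon\ge\Lambda h$ and $\Psi_{k-1}\le M_1(\epsilon+h)^q$, where $\Lambda,M_1\ge1$. By the left side of (2.3), the last bracket is at most $CM_1\epsilon^q$. Thus $r_k^2/\lambda\le CM_1\Lambda^{2q-2}h^q$, and

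$$\Psi_k\le C_1(1+M_1\Lambda^{2q-2})(\epsilon_k+h)^q$$

with $C_1$ independent of $\Lambda$ and $M_1$. Choose $\Lambda$ with $C_1\Lambda^{2q-2}\le1/2$, and let $M_1=\max\{1,M_0,2C_1\}$. By induction, $\Psi_k\le M_1(\epsilon_k+h)^q$ up to and including the first $k\ge k_0$ with $\epsilon_k<\Lambda h$. From then on, $\Psi_k\le M_1(1+\Lambda)^qh^q$ by monotonicity. ∎

*Proof of Theorem 2.1.* By compactness, $\|H\|\le C\|\mathcal A(H)\|$ whenever $\operatorname{rank}H\le2K$. Apply this to the difference between $X^o$ and a best rank-$K$ approximation of $X$. It gives $e\le\kappa(\tau+r+\eta)$ for every $X$.

Since $\Psi_0\le n(1+\beta^q)\epsilon_0^q$, Lemma 2.2 applies with $h=\ell+\eta$. For $k\ge1$ we have $\epsilon_k\le\tau_k$, so (2.3) yields $r_k^2\le C\lambda(\tau_k+h)^q\le C(\tau_k+h)^2$. Therefore $e_k\le C(\tau_k+h)$. ∎

## 3. The matching lower bound

Let $\Pi$ and $P^o$ be the orthogonal projections onto the range and the kernel of $X^o$. The tangent space to the matrices of fixed rank at $X^o$ is $\mathcal T=\{H:(I-\Pi)HP^o=0\}$. We now assume

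$$\mathcal A(X^o)=\mathbf b,\qquad\operatorname{rank}X^o=K,\qquad\mathcal N\cap\mathcal T=\{0\}.\tag{3.1}$$

The last condition is weaker than the hypothesis on $\mathcal N$ in Theorem 2.1. Unless stated otherwise, constants depend only on $\mathcal A,X^o,q,\alpha$. The part of a perturbation $H$ that turns the row space to first order is

$$\Theta(H)=\Pi HP^o.$$

**Definition 3.1.** A start is *convergent* if its constrained run tends to $X^o$. A convergent start is *fast* if that run stops or satisfies $e_{k+1}=O(e_k^{2-q})$. Otherwise it is *slow*.

**Theorem 3.2.** *Assume (3.1). There are $c,C>0$ such that (a) and (b) hold for every slow start and all $0<\lambda\le\lambda_0$, where $\lambda_0>0$ depends on the start.*

*(a) The constrained run has $e_{k+1}\ge ce_k>0$ for all large $k$. The plain run with parameter $\lambda$ has $\epsilon_k\to0$, $\sigma_{K+1}(X^{(k)})\to0$, and*

$$c\lambda^{1/(2-q)}\le\inf_{k\ge1}\|X^{(k)}-X^o\|\le\limsup_{k\to\infty}\|X^{(k)}-X^o\|\le C\lambda^{1/(2-q)}.\tag{3.2}$$

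*(b) The floored run has $\limsup_ke_k\le C\lambda$.*

*(c) If $\Theta(\mathcal N)=\{0\}$, then every convergent start is fast. Its plain run has $\limsup_ke_k=O(\lambda)$ as $\lambda\to0$, with a constant that may depend on the start.*

*Remark 3.1.* The loss in (3.2) is caused by the algorithm. A minimizer of $\Psi(\cdot,0)$ over a small closed ball around $X^o$ has $\Psi\le0$. By (3.4) and (3.5) below, its error is $O(\lambda)$. For the values $q=1/2$ and $\lambda=10^{-6}$ used in [9], the scales $\sqrt\lambda$, $\ell$, and $\lambda$ are $10^{-3}$, $10^{-4}$, and $10^{-6}$.

*Remark 3.2.* Part (c) covers vectors of known sparsity, because $\Theta$ then vanishes on diagonal matrices. In matrix completion, $\Theta(\mathcal N)\ne\{0\}$ as soon as one unobserved position $(i,j)$ has $\Pi_{ii}P^o_{jj}\ne0$.

### 3.1. Local estimates

We work in a small fixed ball $e\le\rho$. For $X$ in this ball, let $P$ project onto its last $n-K$ right singular vectors and $\Pi_X$ onto its first $K$ left singular vectors. Both depend smoothly on $X$. We measure the misalignment of the row space by

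$$Z=X^oP,\qquad z=\|Z\|.$$

Since $\mathcal N\cap\mathcal T=\{0\}$ and $P$ is close to $P^o$,

$$\|H\|\le C\big(\|(I-\Pi)HP\|+\|\mathcal A(H)\|\big)\quad\text{for all }H.\tag{3.3}$$

For $H=X-X^o$ we have $(I-\Pi)HP=(I-\Pi)XP$. We also have $Z+\Pi HP=(\Pi-\Pi_X)XP$, because $\Pi_XXP=0$. Consequently

$$\tau\le e\le C(\tau+r),\qquad Z=-\Theta(X-X^o)+O(e^2),\qquad z\le Ce.\tag{3.4}$$

The function $\sum_{i\le K}\sigma_i(X)^q$ is Lipschitz on the ball. Using (3.4), $Cr\le r^2/(4\lambda)+C^2\lambda$, and the smallness of $\tau^{1-q}$, we get

$$c(\tau+\epsilon)^q+\frac{r^2}{4\lambda}-C\lambda\le\Psi(X,\epsilon)\le C(\tau+\epsilon)^q+\frac{r^2}\lambda+C\lambda.\tag{3.5}$$

Below, $\delta>0$ is a small constant. It may be decreased without changing any other constant.

**Lemma 3.3.** *There is $B\ge1$ with the following property. Suppose that a plain or floored run satisfies, at some index $k_0$,*

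$$e\le\delta,\qquad\epsilon+\ell\le\delta,\qquad\alpha\tau\le2\epsilon,\qquad r^2/\lambda+\lambda\le\epsilon^q.\tag{3.6}$$

*Then $e_k\le B(\epsilon_k+\ell)$ for all $k\ge k_0$.*

*Proof.* By (3.5), $\Psi_{k_0}\le C\epsilon_{k_0}^q$. On the sphere $e=\rho$, (3.4) and (3.5) give $\Psi\ge c-C\lambda>\Psi_{k_0}$ for small $\delta$. So no segment between consecutive iterates after $k_0$ meets the sphere, and the run stays in the ball. Lemma 2.2 with $h=\ell$, together with (3.5) and $\lambda\le\ell^q$, gives $\tau_k^q+r_k^2/\lambda\le C(\epsilon_k+\ell)^q$. Now use (3.4). ∎

Call a state $(X,\epsilon)$ *regular* if $\epsilon>0$, $\epsilon+\ell\le\delta$, and $e\le B(\epsilon+\ell)$. At such a state, with weight $W$, put

$$\omega=(\epsilon+\ell)^{2-q}\ge\lambda,\qquad D=\omega W.$$

Then $D$ commutes with $P$, and

$$D\succeq cP,\qquad\|D(I-P)\|\le C\omega,\qquad e^2\le C\omega.$$

If $\epsilon\ge\ell$, then also $\|D\|_2\le4$ and $\|D(I-P^o)\|\le C\delta$.

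The next lemma says that a linearized step cannot remove a misalignment that comes from $\mathcal N$.

**Lemma 3.4.** *There is $c_0>0$ such that the following holds at regular states with $\epsilon\ge\ell$. If $H\in\mathcal N$ and*

$$\big\|\mathcal P_{\mathcal N}\big((H'-\Theta H)D\big)\big\|\le c_0\|\Theta H\|,$$

*then $\|H'\|\ge c\|\Theta H\|$. If moreover $H'\in\mathcal N$, then $c\|\Theta H\|\le\|\Theta H'\|\le\|H'\|\le C\|\Theta H\|$.*

*Proof.* Put $E=\Theta H$. Since $E=\Pi EP^o$, we have $\langle ED,E\rangle\ge c\|E\|^2$ and

$$|\langle ED,F-\Theta F\rangle|\le C\delta\|E\|\|F\|\quad\text{for all }F.$$

A fixed right inverse of $\Theta:\mathcal N\to\Theta(\mathcal N)$ gives $G\in\mathcal N$ with $\Theta G=E$ and $\|G\|\le C\|E\|$. Testing the hypothesis against $G$ yields $\langle H'D,G\rangle\ge(c-C\delta-Cc_0)\|E\|^2$. This proves the first claim.

If $H'\in\mathcal N$, test against $H'$ and use (3.3):

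$$c\|H'\|^2\le\langle H'D,H'\rangle\le4\|E\|\|\Theta H'\|+(C\delta+c_0)\|E\|\|H'\|.$$

The first claim lets us absorb the last term. Thus $\|H'\|^2\le C\|E\|\|\Theta H'\|$, which gives the rest. ∎

**Lemma 3.5.** *A step from a regular state satisfies*

1. $e^+\le C(z+\omega)$ *and* $r^+\le C(\lambda/\omega)(z+\omega)$;
2. $(e^+)^2\le C(z+\omega)(z^++\omega)$;
3. $z\le C(e^++\omega+r)$, *and* $z\le C(\omega/\lambda)e^+$ *if* $\lambda>0$;
4. $\tau^++|z^+-z|\le C(\tau+\epsilon)^{2-q}e^+/\lambda$ *if* $\lambda>0$;
5. $e\le C\omega$ *if* $X^+=X$.

*Proof.* Put $H^+=X^+-X^o$ and $Y=-X^+D$. If $\lambda>0$, then (2.1) says $Y=\nu\mathcal A^*\mathcal A(H^+)$ with $\nu=\omega/(q\lambda)\ge1$. For every $\lambda\ge0$ we therefore have

$$Y\perp\mathcal N,\qquad\langle Y,H^+\rangle\ge(r^+)^2,\qquad r^+\le C(\lambda/\omega)\|Y\|.$$

Moreover,

$$(Z+H^+)D+Y=-X^o(I-P)D=O(\omega).\tag{3.7}$$

(1) If $\epsilon\ge\ell$, test (3.7) against $H^+$ and use (3.3) and $\|D\|_2\le4$. If $\epsilon<\ell$, then $\nu\le4/q$. Testing against $J=Z+H^+$ then gives

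$$c\|J\|^2\le\|J\|_D^2+\nu\|\mathcal A(J)\|^2\le C(z+\omega)\|J\|.$$

In both cases $e^++\|Y\|\le C(z+\omega)$, which proves (1). In particular $e^+\le C(\epsilon+\ell)$, so $X^+$ lies in the ball.

(2) We have $(I-\Pi)Y=-(I-\Pi)H^+D$ and $Y(I-P)=O(\omega)$. Expanding $\langle Y,H^+\rangle\ge(r^+)^2$ gives

$$(r^+)^2+\|(I-\Pi)H^+\|_D^2\le\|Y\|\,\|\Pi H^+P\|+C\omega e^+.$$

The left side is at least $c(e^+)^2$ by (3.3). By (3.4), $\|\Pi H^+P\|\le z^++C(e+e^+)e^+\le z^++C\omega$. Now use the bounds on $\|Y\|$ and $e^+$.

(3) If $\lambda>0$, then $z\le e^++\|X^+P\|\le e^++C\|Y\|\le C\nu e^+$. This is the second inequality, and it implies the first when $\epsilon<\ell$. When $\epsilon\ge\ell$, let $H=\mathcal P_{\mathcal N}(X-X^o)$. Then $Z=-\Theta H+O(\omega+r)$, and (3.7) gives $\mathcal P_{\mathcal N}((H^+-\Theta H)D)=O(\omega+r)$. By Lemma 3.4, either $\|\Theta H\|\le C(\omega+r)$ or $\|\Theta H\|\le Ce^+$.

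(4) On the range of $P$, the eigenvalues of $W$ are at least $(\tau+\epsilon)^{q-2}$. So (2.1) gives $\|X^+P\|\le C(\tau+\epsilon)^{2-q}e^+/\lambda$. It remains to note that $\tau^+\le\|X^+P\|$ and

$$\|P^+-P\|=\sqrt2\,\|(I-P^+)P\|\le\sqrt2\,\|X^+P\|/\sigma_K(X^+).$$

(5) Now $Y=-XD$, so

$$r^2\le\langle Y,X-X^o\rangle=-\|XP\|_D^2-\langle\Pi YP,Z\rangle+O(\omega e).$$

Since $\Pi_XYP=0$, the inner product on the right is $O(e\|Y\|z)=O(\omega e)$. Thus $\tau^2+r^2\le C\omega e$, and (3.4) finishes the proof. ∎

### 3.2. Behavior of a run

We first identify the limit of the smoothing parameter.

**Lemma 3.6.** *Suppose that (3.6) holds at some index. A plain run then has $\epsilon_k\to0$ and $\tau_k\to0$. A floored run has $\limsup_ke_k\le C\lambda$.*

*Proof.* Suppose $\epsilon_k\to\epsilon_*>0$. By (2.2) the steps tend to zero. Hence every limit point $X$ gives a regular state $(X,\epsilon_*)$ with $X^+=X$. Since $\epsilon_*\le\max\{\tau,\ell\}$, Lemma 3.5(5) gives $e\le Ce^{2-q}+C\lambda$, and so $e\le C\lambda$. This proves the claim for floored runs.

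For a plain run, $0<\epsilon_*\le\tau\le e\le C\lambda$ excludes $\lambda=0$. For $\lambda>0$, Lemma 3.5(4) gives $\tau\le C\tau^{2-q}$, which is impossible for small $\delta$. Thus $\epsilon_k\to0$, and so $\liminf_k\tau_k=0$. Convergence of $\tau_k$ follows from Lemma 3.3 if $\lambda=0$, and from $\tau_{k+1}\le(C/\lambda)\tau_k^{2-q}$ otherwise. ∎

Below the scale $\ell$, the row space hardly moves.

**Lemma 3.7.** *There is $\theta_0\in(0,1)$ with the following property. Let $0<2\ell\le\delta$, and suppose that a plain run has $e_k\le\theta_0\ell$ for some $k\ge1$. Then for all $j\ge k$,*

$$|z_j-z_k|\le\tfrac12(z_k+\lambda),\qquad e_j\le C(e_k+\lambda).$$

*Proof.* Put $u=z_k+\lambda$. For small $\delta$ we have $\lambda\le\theta_0\ell$, so $u\le C\theta_0\ell$. We prove by induction that

$$e_j\le\ell,\qquad|z_j-z_k|\le u/2,\qquad\tau_j\le2^{k-j}\theta_0\ell.$$

Suppose this holds up to $j$ and the run has not stopped. Then $\epsilon_j\le\tau_j\le\ell$, so the state is regular and $\omega_j\le4\lambda$. Parts (1) and (4) of Lemma 3.5 give

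$$e_{j+1}\le Cu,\qquad\tau_{j+1}+|z_{j+1}-z_j|\le C(\tau_j/\ell)^{2-q}u\le C\tau_ju/\ell.$$

For small $\theta_0$ it follows that $e_{j+1}\le\ell$ and $\tau_{j+1}\le\tau_j/2$. Summing the increments gives $|z_{j+1}-z_k|\le2C\theta_0u\le u/2$. ∎

A run whose error is dominated by misalignment cannot jump over that scale.

**Lemma 3.8.** *There is $\Gamma\ge1$ with the following property. Let $0\le2\ell\le\delta$, and let a plain run satisfy (3.6) at $k_0$. Suppose that at some $k\ge k_0$ it has not stopped, $z_k\ge\Gamma(\omega_k+r_k)$, and $z_k\ge\ell$. Then $e_j\ge c\ell$ for all $j\ge k$. If $\lambda=0$, then $e_{j+1}\ge ce_j>0$ for all $j>k$.*

*Proof.* Consider two conditions on a regular state:

$$\text{(A)}\quad z\ge\Gamma(\omega+r);\qquad\qquad\text{(B)}\quad\lambda>\mu\omega\ \text{ and }\ z\ge\Gamma'\omega.$$

For large $\Gamma$, condition (A) and parts (1)–(3) of Lemma 3.5 give $cz\le e^+\le Cz$ and $z^+\ge cz$. Fix such a $\Gamma$. By part (1), we can then fix $\mu>0$ so that (A) and $\lambda\le\mu\omega$ imply $r^+\le z^+/(2\Gamma)$.

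Under (B), part (3) gives $z\le(C/\mu)e^+$, and the same argument works once $\Gamma'\ge2\Gamma$ is large. So for some $c_1\in(0,1)$, either condition implies

$$z^+\ge c_1\max\{z,e^+\}.\tag{3.8}$$

Put $\theta=c_1\theta_0$. Suppose that (A) or (B) holds, that $z^+\ge\theta\ell$, and that the run continues. Since $\epsilon^+\le e^+$, for small $\delta$ we have

$$\omega^+\le\delta^{1-q}(e^++\ell)\le\delta^{1-q}(c_1^{-1}+\theta^{-1})z^+\le z^+/\Gamma'.$$

If $\lambda>\mu\omega$, the new state satisfies (B), because $\omega^+\le\omega$. Otherwise the old state satisfies (A) and $r^+\le z^+/(2\Gamma)$, so the new state satisfies (A).

Thus (3.8) holds at every step until the run stops or first has $z_j<\theta\ell$. At such a first $j$ we have $z_j\ge c_1\theta\ell$ and $e_j\le\theta_0\ell$. Lemma 3.7 then keeps all later values of $z$ above $(z_j-\lambda)/2\ge c_1\theta\ell/4$. Since $z\le Ce$, the first claim follows.

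If $\lambda=0$, then $z_j>0$ forces $\tau_j>0$ by (3.4). So the run never stops, and (3.8) holds forever. This gives the second claim. ∎

*Proof of Theorem 3.2.* Let $\mathcal W(X)=XW$. A step is given by

$$X^+=\mathcal W^{-1}\mathcal A^*(\mathcal A\mathcal W^{-1}\mathcal A^*+q\lambda I)^{-1}\mathbf b,$$

with the inverse taken on the range of $\mathcal A$. This is smooth in $W\succ0$ and $\lambda\ge0$, and the rule for $\epsilon$ is Lipschitz. Hence each fixed state of the constrained run, up to its stopping time, changes by $O(\lambda)$ when $\lambda$ is made positive.

Suppose that the start is convergent and its constrained run does not stop. Then there are arbitrarily late records, and we fix one, $k_0$, with $e_{k_0}\le\delta/2$. Condition (3.6) holds at $k_0$ for $\lambda=0$ and for all small $\lambda$, with or without the floor. Lemmas 3.3 and 3.6 give (b), the two limits in (a), and the upper bound in (3.2).

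Let the start be slow. Along the constrained run $\omega_k\le e_k^{2-q}$, so Lemma 3.5(1) shows that $z_k/\omega_k$ is unbounded. Fix $k\ge k_0$ with $z_k\ge2\Gamma\omega_k$. Lemma 3.8 applies at this $k$ for $\lambda=0$ and, by continuity, for all small $\lambda$. The errors $e_1,\dots,e_k$ stay bounded away from zero as $\lambda\to0$. This proves (a).

For (c), suppose first that the constrained run does not stop. Since $\Theta(\mathcal N)=\{0\}$, (3.4) gives $z\le C(\omega+r)$ at regular states. Hence

$$e^+\le C(\omega+r),\qquad r^+\le C\lambda+C(\lambda/\omega)r.$$

Taking $\lambda=0$ shows that the start is fast. For $\lambda>0$, fix $\mu<1$ with $C\mu\le1/2$. Then $r_k=O(\lambda)$ from $k_0$ up to and including the first $k$ with $\lambda>\mu\omega_k$. Such a $k$ exists because $\epsilon_k\to0$. If the run stops there, then $e_k=O(\lambda)$ by (3.4). Otherwise $e_{k+1}=O(\lambda)$.

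If instead the constrained run stops at $X^o$, the corresponding iterate has error $O(\lambda)$ by the first paragraph. In all cases Lemma 3.7 completes the proof. ∎

## 4. Slow starts are typical

In this section all runs are constrained. "Almost every" refers to Lebesgue measure on the affine space in question.

**Theorem 4.1.** *Let $\operatorname{rank}X^o=K$ and $\mathbf b=\mathcal A(X^o)$.*

*(a) If (3.1) holds and $\Theta(\mathcal N)\ne\{0\}$, then $(X,\alpha\sigma_{K+1}(X))$ is a slow start for almost every $X$ in a neighborhood of $X^o$ in $\mathcal F$.*

*(b) Let $K(m+n-K)\le p\le mn-n(n+1)/2$. Almost every $\mathcal A$ satisfies (3.1) and has the following property. For all $\alpha\in(0,1)$ outside a countable set, every $\epsilon_0>0$, and almost every $X^{(0)}\in\mathcal F$, the start $(X^{(0)},\epsilon_0)$ is slow if it is convergent.*

*Remark 4.1.* Part (b) is not vacuous. By Lemmas 3.3 and 3.6, for small $\epsilon_0$ every feasible $X^{(0)}$ close enough to $X^o$ gives a convergent start.

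*Remark 4.2.* The exponent in Theorem 2.1 is sharp for *every* noninjective operator satisfying its hypothesis. Take $H\in\mathcal N$ and vectors with $\mathbf u^\top H\mathbf v\ne0$. Choose $X^o$ of rank $K$ with $\mathbf u$ in its range and $\mathbf v$ in its kernel. Then part (a) and (3.2) apply. Letting $q\to0$ shows that the exponent $1/2$ of [9] is the best one valid for all $q$.

### 4.1. Fast starts near the solution

Let $\mathcal E$ consist of $X^o$ and all $X\in\mathcal F$ with $0<e\le\delta$ for which $(X,\alpha\tau)$ is fast. By Lemma 3.3 these states are regular, and we write $D(X)$ for their scaled weights. Lemma 3.8 forces $z<\Gamma\omega$ on them. Thus, by (3.4) and Lemma 3.5(1),

$$z+\|\Theta(X-X^o)\|+e^+\le Ce^{2-q}\qquad(X\in\mathcal E\setminus\{X^o\}).\tag{4.1}$$

In particular $\tau^+\le\tau$, so the next state is $(X^+,\alpha\tau^+)$ and $X^+\in\mathcal E$.

The next proof uses the invariant cone argument familiar from stable manifold theory.

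**Lemma 4.2.** *There is $C_*$ such that all $X,\widetilde X\in\mathcal E$ satisfy*

$$\|\Theta(X-\widetilde X)\|\le C_*\max\{e,\tilde e\}^{1-q}\|X-\widetilde X\|.\tag{4.2}$$

*Proof.* Suppose that a pair with $e\ge\tilde e$ violates (4.2), and put $\Delta=X-\widetilde X$. By (4.1), $\|\Delta\|\le Ce/C_*\le e/2$ for large $C_*$. So $\tilde e$, $\epsilon=\alpha\tau$, and $\tilde\epsilon=\alpha\tilde\tau$ are all comparable to $e$, and $|\epsilon-\tilde\epsilon|\le\|\Delta\|$. We need three estimates.

First, $D=g\big((X^\top X)^{1/2}/\epsilon\big)$ with $g(t)=(1+t^2)^{q/2-1}$. This function is even, and $g'(t)$ and $tg'(t)$ are bounded. Lipschitz functions act on symmetric matrices as Lipschitz maps in the Frobenius norm. Applying this to the symmetric dilation of $X$, and then varying $\epsilon$, gives $\|D-\widetilde D\|\le C\|\Delta\|/e$.

Second, $(I-P)D=\epsilon^{2-q}(I-P)W$, and $(I-P)W$ extends smoothly to a neighborhood of $(X,\epsilon)=(X^o,0)$. So the two values of $(I-P)D$ differ by $O(e^{1-q}\|\Delta\|)$.

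Third, $Z$ is smooth in $X$ with derivative $-\Theta$ at $X^o$. So $Z-\widetilde Z=-\Theta\Delta+O(e\|\Delta\|)$.

Now subtract the two identities (3.7) and project onto $\mathcal N$. Since $\|\widetilde Z+\widetilde H^+\|\le Ce^{2-q}$, the difference $\Delta^+=X^+-\widetilde X^+$ satisfies

$$\big\|\mathcal P_{\mathcal N}\big((\Delta^+-\Theta\Delta)D\big)\big\|\le Ce^{1-q}\|\Delta\|\le c_0\|\Theta\Delta\|$$

for large $C_*$. Lemma 3.4 gives $\|\Theta\Delta^+\|\ge c\max\{\|\Theta\Delta\|,\|\Delta^+\|\}$. For small $\delta$, the new pair violates (4.2) again. After $k$ steps the two runs are therefore at least $c^k\|\Theta\Delta\|$ apart. But by (4.1) both tend to $X^o$ faster than any geometric sequence, a contradiction. ∎

**Lemma 4.3.** *Let $\varphi$ be a $C^1$ map from an open subset of a Euclidean space to $\mathcal F$, and let $U\subset\varphi^{-1}(\mathcal E)$. Suppose that at each point of $U$, some directional derivative $\Delta$ of $\varphi$ has $\|\Theta\Delta\|>C_*\delta^{1-q}\|\Delta\|$. Then $U$ is a null set.*

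*Proof.* Otherwise $U$ contains a point of outer density one. Every direction at that point is a limit of directions of chords to other points of $U$. Passing to the limit in (4.2) contradicts the hypothesis. ∎

*Proof of Theorem 4.1(a).* Apply Lemma 4.3 to the identity map and a fixed direction $G\in\mathcal N$ with $\Theta G\ne0$. It shows that $\mathcal E$ is null for small $\delta$. All starts $(X,\alpha\tau)$ with $0<e\le\delta$ are convergent by Lemmas 3.3 and 3.6. ∎

### 4.2. Generic operators

To reach distant starts we follow the weights. Let $\mathbb S_+$ be the cone of positive definite $n\times n$ matrices, and let $\mathbb S_1$ be its section of trace one. Let $\Phi(W)$ minimize $\|X\|_W$ over $\mathcal F$, so that $\Phi(W)W\perp\mathcal N$. The derivative $\Delta$ of $\Phi$ in a symmetric direction $S$ satisfies

$$\Delta\in\mathcal N,\qquad\Delta W+\Phi(W)S\perp\mathcal N.\tag{4.3}$$

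Call $W$ *nondegenerate* if $\Phi(W)$ has rank $n$ and the only symmetric $S$ with $\Phi(W)S\perp\mathcal N$ are the multiples of $W$.

**Lemma 4.4.** *For $p$ as in Theorem 4.1(b) and almost every $\mathcal A$, condition (3.1) holds, $\Theta(\mathcal N)\ne\{0\}$, and almost every $W$ is nondegenerate.*

*Proof.* The first two claims follow from $\dim\mathcal T=K(m+n-K)\le p<mn$. For surjective $\mathcal A$, nondegeneracy is the nonvanishing of a rational function of $(\mathcal A,W)$. By Fubini's theorem, one example is therefore enough.

Scale a rank-$n$ matrix that is not orthogonal to $X^o$ to obtain $X$ of rank $n$ with $\langle X,X-X^o\rangle=0$. The space $\mathcal V=\{XS:S=S^\top,\ XS\perp X\}$ has dimension $n(n+1)/2-1$. So we can choose $\mathcal N$ of dimension $mn-p$ with

$$\mathcal V+\mathbb R(X-X^o)\subset\mathcal N\subset X^\perp.$$

Then $\Phi(I)=X$, and $I$ is nondegenerate. ∎

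Fix such an $\mathcal A$. For $W\in\mathbb S_1$ and $\epsilon\ge0$, let $T_\epsilon(W)$ be $(\Phi(W)^\top\Phi(W)+\epsilon^2I)^{q/2-1}$, normalized to trace one, whenever it is defined. For $j\ge1$, define

$$R_{\alpha,j}(W)=T_\epsilon^{\,j}(W)\quad\text{with }\epsilon=\alpha\sigma_{K+1}(\Phi(W)).$$

This map describes a record followed by $j-1$ steps that leave $\epsilon$ unchanged.

Call a map *nonsingular* if it is a local diffeomorphism on an open set of full measure. Preimages of null sets under such maps are null, and compositions of such maps are nonsingular.

**Lemma 4.5.** *Every $T_\epsilon$ is nonsingular. For $\alpha$ outside a countable set, every $R_{\alpha,j}$ is nonsingular.*

*Proof.* Let $W$ be nondegenerate and $X=\Phi(W)$. Suppose that the derivative of $T_\epsilon$ vanishes in a trace-zero direction $S$. The map $M\mapsto M^{q/2-1}$ is a homogeneous diffeomorphism of $\mathbb S_+$, so for some scalar $t$,

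$$X^\top\Delta+\Delta^\top X=t(X^\top X+\epsilon^2I).$$

The inner product of the left side with $W$ is $2\langle XW,\Delta\rangle=0$. Hence $t=0$. Taking the inner product with $S$ and using (4.3) gives $0=\langle XS,\Delta\rangle=-\|\Delta\|_W^2$. Thus $\Delta=0$ and $XS\perp\mathcal N$, which forces $S=0$. This proves the first claim.

Let $\Omega_j$ be the set of $W$ for which $W,T_0W,\dots,T_0^{j-1}W$ are nondegenerate and $T_0W$ has distinct eigenvalues. It is open and has full measure. On it, $\Phi(W)$ has distinct positive singular values. So the Jacobian determinant of $R_{\alpha,j}$ is analytic in $(W,\alpha)\in\Omega_j\times\mathbb R$, and it is nonzero at $\alpha=0$.

Choose one point in each of the countably many components of $\Omega_j$. Outside a countable set of $\alpha$, the determinant is nonzero at all these points. By analyticity it is then nonzero almost everywhere. Take the union of the exceptional sets over $j$. ∎

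*Proof of Theorem 4.1(b).* We first show that the cone $U=\{tD(X):t>0,\ X\in\mathcal E\setminus\{X^o\}\}$ is null in $\mathbb S_+$. We know that $\Phi(U)\subset\mathcal E$. Fix $G\in\mathcal N$ with $\|\Theta G\|=1$. At $D=D(X)$, put

$$F=(X^o)^\dagger(\Theta G)DP^o,\qquad S=-F-F^\top.$$

Then $X^oS=-(\Theta G)DP^o$, so $\Phi(D)S=-(\Theta G)D+O(\delta)$. By (4.3), $\mathcal P_{\mathcal N}((\Delta-\Theta G)D)=O(\delta)$. Lemma 3.4 gives $\|\Theta\Delta\|\ge c\|\Delta\|>0$. At $tD$, the direction $tS$ gives the same derivative. Lemma 4.3 now shows that $U$ is null for small $\delta$.

It follows that

$$U_1=(U\cap\mathbb S_1)\cup\{W\in\mathbb S_1:\operatorname{rank}\Phi(W)<n\}$$

is null in $\mathbb S_1$. A fast run has a normalized weight in $U_1$: either it stops, or $X^{(k)}\in\mathcal E\setminus\{X^o\}$ at a late record $k$.

Let $\iota:\mathcal F\to\mathbb S_1$ send $X^{(0)}$ to the normalized $W^{(0)}$. This map is analytic, and $T_{\epsilon_0}=\iota\circ\Phi$. Hence $\iota$ is a submersion somewhere, and so almost everywhere. Splitting a run at its records shows that each of its normalized weights has the form

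$$R_{\alpha,j_l}\circ\cdots\circ R_{\alpha,j_1}\circ T_{\epsilon_0}^{\,j_0}\circ\iota\,(X^{(0)}),\qquad l,j_0\ge0.$$

There are countably many such maps. For $\alpha$ as in Lemma 4.5, the preimage of $U_1$ under each of them is null. So the set of $X^{(0)}$ giving a fast start is null. ∎

## 5. A matrix completion example

The experiments in [9] start from the matrix whose unobserved entries are zero. For this start, one missing entry is enough.

**Proposition 5.1.** *Let $X^o$ be the $5\times5$ matrix of ones, let $K=1$, and observe every entry except $(5,5)$. For all $q,\alpha\in(0,1)$ and $\epsilon_0>0$, the zero-filled start is slow. Hence (3.2) holds for all small $\lambda$.*

*Proof.* A matrix in $\mathcal T$ has entries $u_i+v_j$. It vanishes if its first row and column do, so (3.1) holds.

Let the missing entry of a constrained iterate be $1-y$, with $0<y\le1$. In the orthonormal vectors $\frac12(1,1,1,1,0)$ and $(0,0,0,0,1)$, the nonzero block of the iterate is

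$$X=\begin{pmatrix}4&2\\2&1-y\end{pmatrix},\qquad\sigma_1>\sigma_2,\qquad\sigma_1\sigma_2=4y.$$

On this plane, $W^{-1}$ is a positive multiple of $X^\top X+wI$ for a scalar $w$. Concavity of $t\mapsto(t+\epsilon^2)^{1-q/2}$ gives $w>0$. The optimality condition $(X^+W)_{55}=0$ says that $(2,1-y^+)$ is proportional to the first row $(20+w,\,10-2y)$ of $X^\top X+wI$. Therefore

$$y^+=\frac{4y+w}{20+w}\in[y/5,\,1).$$

Put $a_i=\sigma_i^2+\epsilon^2$. Then

$$\frac{a_1+w-\epsilon^2}{a_2+w-\epsilon^2}=\Big(\frac{a_1}{a_2}\Big)^{1-q/2}\ge\Big(\frac{a_1}{a_2}\Big)^{1/2}=\frac{a_1+\sqrt{a_1a_2}}{a_2+\sqrt{a_1a_2}},$$

so $w\le\epsilon^2+\sqrt{a_1a_2}$. After the first step $\epsilon\le\sigma_2$, which gives $w\le3\sigma_1\sigma_2=12y$. Thus $e_k/5\le e_{k+1}\le4e_k/5$ and $e_k>0$ for all $k\ge1$. The start is convergent and not fast. ∎
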